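\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\expect}[1]{\mathbb E\left[#1\right]}
\newcommand{\prob}[1]{\mathbb P\left(#1\right)}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{\LARGE \bf A Short Proof of Optimality for Labor-right Protecting Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meal delivery platform that calls riders early keeps customers happy at the expense of riders' time. Weng and Yu studied this conflict in a Markovian model of one restaurant. For a platform without restaurant data, which chooses a constant dispatch rate and a cap on the number of waiting riders, they gave an algorithm that minimizes the mean rider waiting time under a bound on the mean order waiting time. Their proof makes the cap a real variable and differentiates along the constraint curve. We give a proof of a few lines that uses only the monotonicity of a geometric sequence. We also correct a boundary case of the algorithm, and we obtain short proofs of the two other theorems of their paper from the same formulas.
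\end{abstract}

\section{INTRODUCTION}

\subsection{Background}
Time that a rider spends waiting at a restaurant is time lost for the trip, and this loss encourages unsafe driving. Weng and Yu \cite{WY} therefore proposed to minimize rider waiting while keeping the delay of orders acceptable to customers. When the restaurant shares no data, their platform controls two quantities: the rate at which it calls riders, and the buffer length, which is the largest number of riders allowed to wait.

The main theorem of \cite{WY} says that the platform should take the shortest buffer that can meet the delay constraint, and then the slowest rate that meets it. The second choice is clear once the buffer is fixed. The difficulty is in the first, because a longer buffer permits a slower rate, and these two changes move rider waiting in opposite directions. In this note, we settle the comparison without weighing one effect against the other. We write both waiting times as sums of tail probabilities and compare the sums term by term.

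\subsection{Related work}
The closest work is \cite{WY}, from which we take the model, both algorithms and the results to be proved. It contains the only earlier proof of the main theorem that we know. That proof optimizes the rate for each buffer length, solves the tight constraint for a real-valued buffer length by logarithms, and differentiates the objective along the resulting curve. It then bounds the derivative from below and finds the sign of the bound by differentiating a further auxiliary function. None of these steps is needed here.

The queueing ingredients are classical. After a shift of one coordinate, the system is a tandem of two exponential queues, so its stationary distribution has a product form of Jackson's type \cite{Jackson}. Waiting riders and waiting meals correspond to inventory and backorders in a base-stock production system \cite{Gaver,BS}, a setting in which stochastic comparisons are an established tool \cite{JK}.

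The idea behind our proof is the cut criterion of Karlin and Novikoff \cite{KN}, which compares tail sums of two distributions whose distribution functions cross only once. Our contribution is to notice that this idea decides the dispatch problem. We do not invoke the criterion, since the instance we need takes one sentence to prove.

\subsection{Scope of the results}
As in \cite{WY}, optimality refers to policies with a constant rate and a fixed buffer length. We make no claim about general state-dependent or randomized policies. The proofs use no lemma of \cite{WY}. They rely on two textbook facts \cite{HB}. First, an irreducible Markov chain with bounded rates is ergodic if a probability distribution solves its balance equations, and that distribution is the stationary one. Second, by Little's law \cite{Little}, the mean size of a population in an ergodic system is its arrival rate times its mean sojourn time.

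\subsection{Contributions}
\begin{itemize}
\item \textbf{Optimality without calculus.} We prove the main theorem of \cite{WY} by one termwise comparison (Theorem \ref{thm:main}). The comparison also shows that, among feasible policies without restaurant data, the algorithm makes the number of waiting riders stochastically smallest.
\item \textbf{A corrected boundary case.} The algorithm in \cite{WY} starts with a shortcut whose test is misprinted and whose output can leave the constraint slack. Deleting the shortcut makes the theorem true for every positive patience time (Remark \ref{rem:shortcut}).
\item \textbf{Short proofs of the companion results.} The same tail sums give the theorem on restaurant data (Theorem \ref{thm:data}) and a stronger form of the trade-off bound for a platform without such data (Theorem \ref{thm:tradeoff}).
\end{itemize}

\section{Model setting}
This section recalls the model of \cite{WY}.

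\subsection{The Meal-Delivery Process}
Orders form a Poisson process of rate $1$. The restaurant cooks them one at a time, with independent exponential cooking times of rate $\mu$. A finished meal and a rider leave together as soon as both are present, and each side is served in order of arrival. Let $Q_1(t)$ count the unfinished orders, and let $Q_2(t)$ be the number of waiting meals minus the number of waiting riders.

\subsection{Disclosure and Dispatch}
The restaurant fixes a threshold $M\in\{0,1,\dots\}\cup\{\infty\}$ and reports $(Q_2(t)-M)^+$, where $x^+=\max(x,0)$. Thus $M=\infty$ means that it reports nothing. The platform chooses an integer buffer length $d\ge0$ and rates $\vec\lambda=(\lambda_0,\lambda_1,\dots)$. While $Q_2(t)=q$, riders arrive at rate
\[
r_q=\lambda_{(q-M)^+}\quad\text{for }q>-d,\qquad r_{-d}=0.
\]
The rates are limited by a capacity $\Lambda$. The following is assumed throughout, and a policy that satisfies it is called \emph{admissible}.

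\begin{assumption}\label{as:stable}
We have $\mu>1$, $1<\lambda_0\le\Lambda$, $0<\lambda_i\le\Lambda$ for $i\ge1$, and $\sum_{i\ge1}\prod_{j=1}^i\lambda_j^{-1}<\infty$.
\end{assumption}

The pair $(Q_1,Q_2)$ is an irreducible Markov chain on the states $(x,q)$ with $x\ge0$ and $q\ge-d$. It jumps to $(x+1,q)$ at rate $1$, to $(x-1,q+1)$ at rate $\mu$ if $x>0$, and to $(x,q-1)$ at rate $r_q$. We write $\expect{T_o}$ for the long-run mean time from the placement of an order to its pickup, and $\expect{T_r}$ for the long-run mean time that a rider waits.

\section{Dispatch Problem and Analysis}

\subsection{Problem Formulation}
Given a patience time $T^*>0$, the platform solves
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{\text{admissible }\vec\lambda,\,d}{\text{minimize}} && \expect{T_r}\\
&\text{subject to} && \expect{T_o}\le\frac1{\mu-1}+T^*.
\end{aligned}
\end{equation}
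An admissible policy that meets the constraint is \emph{feasible}. When $M=\infty$, only the pair $(\lambda_0,d)$ matters. We always write $\rho=1/\lambda_0$, so that $1/\Lambda\le\rho<1$.

\subsection{Model Analysis}
By Assumption \ref{as:stable}, there is a unique probability distribution $\nu$ on $\{-d,-d+1,\dots\}$ with
\begin{equation}\label{eq:nu}
r_{q+1}\nu_{q+1}=\nu_q\qquad(q\ge-d).
\end{equation}
Let $Q$ have distribution $\nu$. The next lemma restates Lemmas 1--3 of \cite{WY} in terms of tail sums. It is proved in the appendix.

\begin{lemma}\label{lem:tails}
In steady state, $Q_2$ has distribution $\nu$, and
\begin{equation}\label{eq:tails}
\begin{aligned}
\expect{T_o}&=\frac1{\mu-1}+\sum_{k\ge1}\prob{Q\ge k},\\
\expect{T_r}&=\sum_{k\ge1}\prob{Q\le-k}.
\end{aligned}
\end{equation}
If $M=\infty$, these two sums are, respectively,
\begin{equation}\label{eq:BR}
B(\rho,d):=\sum_{k>d}\rho^k,\qquad R(\rho,d):=\sum_{k=1}^d(1-\rho^k).
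\end{equation}
\end{lemma}

\section{Dispatch algorithms}

\subsection{Optimality without Restaurant Data}
Let $M=\infty$. The extra delay $B(\rho,d)=\rho^{d+1}/(1-\rho)$ tends to $0$ as $d\to\infty$. For fixed $d$, it increases continuously and strictly from $0$ to $\infty$ as $\rho$ runs over $(0,1)$. Both steps below are therefore well defined.

\begin{algorithm}[Dispatch rule of \cite{WY}]\label{alg:main}
The inputs are $T^*$ and $\Lambda$.
\begin{itemize}
\item Find the least integer $n\ge0$ with $B(1/\Lambda,n)\le T^*$.
\item Find $\gamma\in(0,1)$ with $B(\gamma,n)=T^*$, and return $\lambda_0=1/\gamma$ and $d=n$.
\end{itemize}
\end{algorithm}

In the notation of \cite{WY}, $n$ is $D(1/\Lambda)$ and $\gamma$ is $\gamma(n)$.

\begin{theorem}\label{thm:main}
Let $M=\infty$, $\mu>1$, $\Lambda>1$ and $T^*>0$. The output of Algorithm \ref{alg:main} is admissible, satisfies $\expect{T_o}=\frac1{\mu-1}+T^*$, and minimizes $\expect{T_r}$ in (\ref{eq:problem}). More precisely, every feasible pair $(1/\rho,d)$ has $d\ge n$ and
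\begin{equation}\label{eq:gap}
R(\rho,d)\ge R(\gamma,n)+(d-n)(1-\rho).
\end{equation}
\end{theorem}

Here is the idea; the formal proof is in the appendix. Compare the probability that $Q_2$ reaches a given level under a feasible competitor with the same probability under the algorithm. From level $-n$ upward, their ratio is a geometric sequence. The ratio is at most $1$ at level $-n$, which the algorithm always reaches. It is at most $1$ at some positive level, because the competitor is feasible. So it is at most $1$ at all levels in between, and these are the levels that count the algorithm's waiting riders.

\begin{remark}\label{rem:shortcut}
The algorithm in \cite{WY} first returns $(\lambda_0,d)=(\Lambda,0)$ if $\Lambda/(1-\Lambda)\le T^*$. This is a misprint, as the left side is negative. The proof there shows that the intended test is feasibility of $(\Lambda,0)$, namely $1/(\Lambda-1)\le T^*$, which is our case $n=0$. In that case $(\Lambda,0)$ is optimal, since no rider waits. Its extra delay is $1/(\Lambda-1)$, however, so the equality for $\expect{T_o}$ asserted in \cite[Theorem 1]{WY} fails when $T^*>1/(\Lambda-1)$. Algorithm \ref{alg:main} returns $(1+1/T^*,0)$ instead, for which both assertions hold. For $n\ge1$ it agrees with the intended algorithm of \cite{WY}.
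\end{remark}

\subsection{Policy Improvement with Restaurant Data}
Suppose that the restaurant lowers its threshold from $M\le\infty$ to $m$, where $0\le m<M$.

\begin{algorithm}[Improvement rule of \cite{WY}]\label{alg:data}
The inputs are $m$, $\Lambda$ and an admissible policy $(\vec\lambda,d)$ for threshold $M$.
\begin{itemize}
\item Compute $C=\sum_{q>m}\nu_q/\nu_m$. This equals $\rho/(1-\rho)$ if $M=\infty$, and otherwise
\[
C=\frac{\rho-\rho^{M-m+1}}{1-\rho}+\rho^{M-m}\sum_{i\ge1}\prod_{j=1}^i\frac1{\lambda_j}.
\]
\item Return $(\vec\tau,d)$, where $\tau_0=\lambda_0$, $\tau_1=\frac{\Lambda}{(\Lambda-1)C}$, and $\tau_i=\Lambda$ for $i\ge2$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:data}
The policy $(\vec\tau,d)$ is admissible. Used with threshold $m$, it has the same $\expect{T_r}$ as $(\vec\lambda,d)$ with threshold $M$, and its $\expect{T_o}$ is no larger. The two values of $\expect{T_o}$ are equal if and only if $\rho=(1-1/\Lambda)C$.
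\end{theorem}

This is Theorem 2 of \cite{WY}, with the equality condition shown to be sufficient as well as necessary. The proof in the appendix keeps their observation that the two distributions agree up to level $m$. It replaces their optimization over infinite sequences by a comparison of tails.

\section{Trade-off between stakeholders}
Without restaurant data, limited capacity forces either customers or riders to wait.

\begin{theorem}\label{thm:tradeoff}
Let $M=\infty$ and $\hat\rho=1/\Lambda$. Every feasible pair satisfies
\[
\expect{T_r}\ge\frac{\hat\rho}{1-\hat\rho^2}-T^*.
\]
\end{theorem}

Theorem 3 of \cite{WY} gives the lower bound $\frac{\ln(4/3)}{4(1-\hat\rho)}-T^*$ when $\hat\rho\ge0.3$ and $\hat\rho^4/(1-\hat\rho)\ge T^*$. It follows from Theorem \ref{thm:tradeoff}, because $\hat\rho\ge0.3$ implies
\[
\frac{\hat\rho}{1+\hat\rho}\ge\frac3{13}>\frac1{12}>\frac{\ln(4/3)}4 .
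\]
The proof of Theorem \ref{thm:tradeoff} is in the appendix.

\section{Numerical Case}
Take $M=\infty$, $\Lambda=5/2$ and $T^*=1/4$. Since $B(2/5,1)=4/15>1/4$ and $B(2/5,2)=8/75<1/4$, Algorithm \ref{alg:main} finds $n=2$. It then finds $\gamma=1/2$, and riders wait $5/4$ on average.

The pair $(\lambda_0,d)=(7/4,3)$ has a longer buffer and a slower rate. It is feasible, as $B(4/7,3)=256/1029<1/4$. At levels $-2,-1,\dots,3$, the ratio of its tail probabilities to those of the algorithm is approximately
\[
0.57,\quad0.65,\quad0.75,\quad0.85,\quad0.97,\quad1.11.
\]
The ratio passes $1$ only at a level where meals, not riders, are waiting. Its riders wait $657/343\approx1.92$ on average, and (\ref{eq:gap}) gives the lower bound $47/28\approx1.68$.

\section{CONCLUSIONS}
In the model of Weng and Yu without restaurant data, the shortest feasible buffer is optimal because two geometric tails cross at most once. This gives a short proof of their main theorem, valid for all positive patience times once the initial shortcut is removed. Their results on restaurant data and on the trade-off between customers and riders follow from the same tail sums.

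\begin{thebibliography}{9}
\bibitem{WY} W.~Weng and Y.~Yu, ``Labor-right protecting dispatch of meal delivery platforms,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2021, pp. 1349--1355. arXiv:2109.14156.

\bibitem{Jackson} J.~R. Jackson, ``Networks of waiting lines,'' \emph{Operations Research}, vol.~5, no.~4, 1957.

\bibitem{Gaver} D.~P. Gaver, Jr., ``Operating characteristics of a simple production, inventory-control model,'' \emph{Operations Research}, vol.~9, no.~5, 1961.

\bibitem{BS} J.~A. Buzacott and J.~G. Shanthikumar, \emph{Stochastic Models of Manufacturing Systems}. Prentice Hall, 1993.

\bibitem{JK} Z.~Jemai and F.~Karaesmen, ``The influence of demand variability on the performance of a make-to-stock queue,'' \emph{European Journal of Operational Research}, vol.~164, 2005.

\bibitem{KN} S.~Karlin and A.~Novikoff, ``Generalized convex inequalities,'' \emph{Pacific Journal of Mathematics}, vol.~13, no.~4, 1963.

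\bibitem{HB} M.~Harchol-Balter, \emph{Performance Modeling and Design of Computer Systems: Queueing Theory in Action}. Cambridge University Press, 2013.

\bibitem{Little} J.~D.~C. Little, ``A proof for the queuing formula: $L=\lambda W$,'' \emph{Operations Research}, vol.~9, no.~3, 1961.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:tails}}
\begin{proof}
Put $\pi(x,q)=(1-1/\mu)\mu^{-x}\nu_q$. By (\ref{eq:nu}), the flows into $(x,q)$ from $(x-1,q)$, $(x+1,q-1)$ and $(x,q+1)$ are $\pi(x,q)$ times $\mu\mathbf 1_{x>0}$, $r_q$ and $1$, respectively. These three factors add up to the rate out of $(x,q)$, so $\pi$ is the stationary distribution.

Orders arrive at rate $1$, and their mean number is $\frac1{\mu-1}+\expect{Q^+}$. Riders arrive at rate $\sum_{q>-d}r_q\nu_q=\sum_{q>-d}\nu_{q-1}=1$, and their mean number is $\expect{(-Q)^+}$. Little's law gives (\ref{eq:tails}). (The system empties at every visit to $(0,0)$, so the law applies even if a mean is infinite.)

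If $M=\infty$, then $\nu_{q+1}=\rho\nu_q$, so $\prob{Q\ge k}=\rho^{k+d}$ for $k\ge-d$. In particular, $\prob{Q\le-k}=1-\rho^{d+1-k}$ for $1\le k\le d$. Substituting into (\ref{eq:tails}) gives (\ref{eq:BR}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $B(1/\Lambda,n)\le T^*=B(\gamma,n)$, we have $\gamma\ge1/\Lambda$. So the output is admissible, and by Lemma \ref{lem:tails} it meets the constraint with equality.

Let $(1/\rho,d)$ be feasible. Then $B(1/\Lambda,d)\le B(\rho,d)\le T^*$, so $s:=d-n\ge0$ by the choice of $n$. The constraint $B(\rho,d)\le B(\gamma,n)$ reads $\sum_{k>n}\rho^{k+s}\le\sum_{k>n}\gamma^k$. Hence
\begin{equation}\label{eq:key}
\rho^{k+s}\le\gamma^k
\end{equation}
holds for at least one $k>n$. It also holds for $k=0$. The ratio $\rho^s(\rho/\gamma)^k$ of the two sides is monotone in $k$, so (\ref{eq:key}) holds for $k=1,\dots,n$. Therefore
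\[
\begin{aligned}
R(\rho,d)&=\sum_{k=1}^{s}(1-\rho^k)+\sum_{k=1}^{n}(1-\rho^{k+s})\\
&\ge s(1-\rho)+R(\gamma,n).
\end{aligned}
\]
This is (\ref{eq:gap}), and optimality follows.
\end{proof}

\begin{remark}
For $0\le j<n$, inequality (\ref{eq:key}) with $k=n-j$ says that $1-\gamma^{n-j}\le1-\rho^{d-j}$. These are the probabilities that more than $j$ riders are waiting under the algorithm and under the competitor. For $j\ge n$ the first probability is zero. So the number of waiting riders is stochastically smallest under the algorithm.
\end{remark}

\subsection{Proof of Theorem \ref{thm:data}}
\begin{proof}
No rate exceeds $\Lambda$, so (\ref{eq:nu}) gives
\begin{equation}\label{eq:decay}
\nu_{q+1}\ge\nu_q/\Lambda\qquad(q\ge-d).
\end{equation}
Thus $C\ge1/(\Lambda-1)$ and $\tau_1\le\Lambda$, so the new policy is admissible. Define $\nu'_q=\nu_q$ for $q\le m$, and $\nu'_{m+i}=\nu_m\tau_1^{-1}\Lambda^{1-i}$ for $i\ge1$. The mass of $\nu'$ above $m$ is $C\nu_m$, the same as that of $\nu$. Hence $\nu'$ is a probability distribution, and it solves (\ref{eq:nu}) for the new policy. Since $m\ge0$, (\ref{eq:tails}) shows that $\expect{T_r}$ is unchanged.

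Let $S_k=\sum_{q\ge k}\nu_q$ and $S'_k=\sum_{q\ge k}\nu'_q$. These agree for $k\le m+1$. For $k\ge m+1$ we have $S'_{k+1}=S'_k/\Lambda$, while summing (\ref{eq:decay}) gives $S_{k+1}\ge S_k/\Lambda$. So $S'_k\le S_k$ for all $k$, and $\expect{T_o}$ does not increase. As $\sum_{k\ge1}S'_k$ is finite, equality holds exactly when $\nu'=\nu$.

Finally, $\nu_{m+1}=\nu_m/\lambda_0$ because $m<M$, so $\nu'=\nu$ forces $\tau_1=\lambda_0$. Conversely, if $\tau_1=\lambda_0$, then $\nu'_{m+1}=\nu_{m+1}$, and (\ref{eq:decay}) gives $\nu'_q\le\nu_q$ for all $q$. Both have total mass $1$, so $\nu'=\nu$. The condition $\tau_1=\lambda_0$ is the same as $\rho=(1-1/\Lambda)C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}}
\begin{proof}
Each $k\ge1$ contributes either $1-\rho^k$ or $\rho^k$ to $R(\rho,d)+B(\rho,d)$, and each of these numbers is at least their product. Hence
\[
R(\rho,d)+B(\rho,d)\ge\sum_{k\ge1}\rho^k(1-\rho^k)=\frac{\rho}{1-\rho^2}.
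\]
The claim follows from $\rho\ge\hat\rho$ and $B(\rho,d)\le T^*$.
\end{proof}

\end{document}
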